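# Entropy, Stable Laws, and the True Midpower of Quadratic Distance Tests in High Dimensions

Claude

*Autonomous unpublished manuscript*

This article asks whether the noncentrality index locates the sample size at which a correctly calibrated quadratic distance test acquires its power. For regular product kernels in high dimensions it does not: the true threshold is set by the entropy of the kernel and is exponentially smaller. For the Pearson-normal kernel it is, to exponential order, the square root of the predicted sample size. We show that the null distribution at the predicted size is stable rather than normal, and we derive the true power function. Below the entropy threshold, the normal kernel test can have power tending to zero. Finally, we give a necessary and sufficient condition for the normal approximation to the Pearson-normal statistic.

KEY WORDS: Binning index; High-dimensional testing; Midpower analysis; Noncentrality index; Pearson-normal kernel; Stable law.

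## 1. INTRODUCTION

Lindsay, Markatou, and Ray (2014), hereafter LMR, reduced the power analysis of a quadratic distance test to one number, the noncentrality index $\mathrm{NCI}=\mathbb D(F,G)/\sigma_n$. Here $\mathbb D(F,G)=\iint K\,d(F-G)\,d(F-G)$, and $\sigma_n^2$ is the null variance of the unbiased estimator of $\mathbb D$. They applied the index to product kernels, whose degrees of freedom grow exponentially with the dimension $d$. Their theory uses a normal critical value, but an exact critical value is available by simulation. We ask when the exactly calibrated test reaches midpower, and which feature of the kernel determines this.

In theoretical terms, the answer is given by four exponents computed from a single coordinate. They divide the sample sizes into ranges with different null distributions (Section 2) and different power (Section 3). The sample size selected by the NCI always lies in a range where the null distribution is not normal and the calibrated test already has power tending to one.

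In practical terms, we compare the normal and Pearson-normal kernels (Section 4). For the latter we also let the bandwidth vary, which covers fixed dimensions and polynomial sample sizes (Section 5).

We write $E$ and $P$ when the arguments of a kernel are independent draws from the null, and $E_F$ and $P_F$ when they come from $F$. Let $\|H\|_t=(E|H|^t)^{1/t}$, and let $\|H\|_{\rm op}$ be the norm of $H$ as an integral operator on $L^2$. A distribution in place of an argument denotes integration. The letter $C$ denotes constants that may change from line to line. With $N=n(n-1)/2$, put
$$T_F[H]=\sum_{i<j}\{H(X_i,X_j)-H(X_i,F)-H(F,X_j)+H(F,F)\}.$$
The test statistic is $U_n=T_G[K]/N$. The *calibrated test* rejects when $U_n$ exceeds its exact null quantile of order $1-\alpha$, where $0<\alpha<1/2$.

*Definition 1.* Let $G=G_1^d$ and $K(x,y)=\prod_{j=1}^dK_1(x_j,y_j)$, where $K_1$ is symmetric, positive, nonnegative definite on $L^2(G_1)$, and scaled so that $EK_1=1$. Put $\kappa_1(x)=K_1(x,G_1)$. We call $K$ *regular* if

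- $K_1$ is not almost everywhere of the form $u(x)u(y)$;
- $\Lambda(t)=\log EK_1^t$ is finite on an open interval containing $[0,2]$;
- $K_1(X,Y)$ has a continuous distribution, and so does $\kappa_1(X)$ unless $\kappa_1\equiv1$.

We call $K$ *balanced* if $\kappa_1\equiv1$. Every Pearsonized kernel of LMR is balanced.

Our alternatives have $dF/dG=f(x_1,\dots,x_m)\le C$, with $m$ fixed. An alternative is *fixed* if $f$ does not change with $d$, and *local* if $f\to1$ in null probability. For a fixed alternative, $\mathbb D=\mathbb D(F,G)$ does not depend on $d$.

*Example 1.* Let $G_1=N(0,1)$. The normal kernel is $K_1\propto\exp\{-(x-y)^2/(2h^2)\}$. The Pearson-normal kernel is the standard bivariate normal density with correlation $\rho=1/(1+h^2)$, divided by the product of its marginals. Both are regular, and the second is balanced. The LMR mixtures in $m$ coordinates are fixed alternatives, and they are local when the component separation tends to zero.

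Ramdas et al. (2015) documented the loss of power of kernel tests with dimension. The limit theorems of Gao and Shao (2023), Yan and Zhang (2023), and Huang et al. (2023) concern regimes with normal or Gaussian quadratic-form limits. The change from normal to stable limits for sums of *independent* exponentials is known from the random energy model (Bovier, Kurkova, and Löwe 2002; Ben Arous, Bogachev, and Molchanov 2005; Cranston and Molchanov 2005), and we borrow its tilting argument.

The closest statistical work is that of Biroli and Mézard (2024), who found these regimes for a density estimate at one point. Chatterjee and Diaconis (2018) showed that entropy, rather than variance, sets the sample size in importance sampling. The Poisson route to stable limits of $U$-statistics appears in Dabrowski et al. (2002). What we add is control of the dependence between pairs and of the centering terms for every regular product kernel, and the resulting theory of power.

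## 2. PRODUCT KERNELS IN HIGH DIMENSIONS

Except in the general lemmas of Section 2.2 and in Section 5, $K$ is regular, $K_1$ is fixed, and
$$d\to\infty,\qquad d^{-1}\log n\to r\in(0,\infty).$$
In this regime the bandwidth rule of Bowman and Foster (1993) converges to the constant $e^{-r}$.

### 2.1 Four Exponents

Let $Q_t$ be the law of a pair with density $K_1^te^{-\Lambda(t)}$ relative to $G_1\times G_1$, and let $\ell_t$ be its marginal density. The Kullback–Leibler divergence of $Q_t$ from $G_1\times G_1$ is $I(t)=t\Lambda'(t)-\Lambda(t)$, which increases strictly from $I(0)=0$. Define
$$r_0=E\kappa_1\log\kappa_1,\qquad r_1=\tfrac12I(1)=\tfrac12EK_1\log K_1,\qquad r_*=\tfrac12\Lambda(2),\qquad r_2=\tfrac12I(2).$$

*Lemma 1.* For a regular kernel:

(a) $E\ell_t\log\ell_t<I(t)/2$ for $0<t\le2$.

(b) $\|\kappa_1\|_t^2<\|K_1\|_t$ for $1<t\le2$.

(c) $\|K_1\|_{2t/(1+t)}<\|\kappa_1\|_t$ for $0<t<1$.

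(d) $0\le r_0<r_1<r_*<r_2$.

*Proof.* (a) The difference $I(t)-2E\ell_t\log\ell_t$ is the mutual information of $Q_t$. It is positive because $K_1$ does not factor.

(b) Write $W=\kappa_1(X)\kappa_1(Y)$. The Cauchy–Schwarz inequality for the form defined by $K_1$, applied to $\kappa_1^{t-1}$ and $1$, followed by Hölder's inequality, gives
$$(E\kappa_1^t)^2\le E[K_1W^{t-1}]\le\|K_1\|_t(E\kappa_1^t)^{2(t-1)/t}.$$
Equality in the second step would force $K_1$ to factor.

(c) This is a mixed-norm inequality of Littlewood's type. With $u=2t/(1+t)$, we have $K_1^u=(K_1W^{(t-1)/2})^u(W^t)^{1-u}$. The arithmetic–geometric mean inequality and symmetry give $E[K_1W^{(t-1)/2}]\le E\kappa_1^t$. Hölder's inequality, again strict, yields $EK_1^u<(E\kappa_1^t)^{2-u}$, and $2-u=u/t$.

(d) Jensen's inequality and part (a) with $t=1$ give $0\le r_0<r_1$. Strict convexity and $\Lambda(1)=0$ give $\Lambda'(1)<\Lambda(2)<\Lambda'(2)$, which implies the rest. □

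Put $\omega=EK^2$. Centering changes this second moment by $O(\|K\|_{\rm op}^2)$, and $\|K_1\|_{\rm op}<\|K_1\|_2$. Hence
$$\sigma_n\sim(\omega/N)^{1/2}=e^{(r_*-r)d+o(d)}.$$
For a fixed alternative with $\mathbb D>0$, the NCI therefore places midpower at $r=r_*$.

### 2.2 Two Limit Lemmas

The next two lemmas need no product structure. They concern any sequence of problems in which $n\to\infty$, $K\ge0$ is symmetric, $0<\omega=EK^2<\infty$, and the sample comes from $F\le CG$.

*Lemma 2.* Put $L=K^2/\omega$, $\ell(x)=L(x,G)$, and $dQ=L\,dG\,dG$. Suppose that

(N1) $\|K\|_{\rm op}^2/\omega\to0$;

(N2) $Q\{L(X,Y)<\ell(X)^2\}\to0$;

(N3) $Q(\varepsilon n^2<L\le n^2/\varepsilon)\to0$ for every $\varepsilon\in(0,1)$.

If $E_F[L;L\le n^2]\to v$, then $T_F[K]/\sqrt{N\omega}\Rightarrow N(0,v)$.

*Proof.* Given in the Appendix. □

Consider a Poisson process on $(0,\infty)$ whose expected number of points above $x$ is $x^{-\gamma}$. For $\gamma<1$, let $S_\gamma$ be the sum of its points. For $1<\gamma<2$, let $S_\gamma$ be the limit, as $\varepsilon\to0$, of the centered sum of the points in $(\varepsilon,1/\varepsilon]$. These are stable variables, with positive densities on $(0,\infty)$ and $\mathbb R$, respectively. Let $S_2$ be standard normal.

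*Lemma 3.* Suppose that for some $b=b_n$, $\gamma_n\to\gamma\in(0,2)$, $c>0$, and $p\in(1,2]$,

(S1) $NP(K>xb)\le Cx^{-\gamma_n}$ for all $x>0$;

(S2) $NP_F(K>xb)\to cx^{-\gamma}$ for all $x>0$;

(S3) $nE\big[\{nb^{-\gamma}\int K(X,y)^\gamma dG(y)\}^p\big]\to0$.

If $\gamma<1$, then $b^{-1}\sum_{i<j}K(X_i,X_j)\Rightarrow c^{1/\gamma}S_\gamma$. If $\gamma>1$, then $b^{-1}T_F[K]\Rightarrow c^{1/\gamma}S_\gamma$.

*Proof.* Given in the Appendix. □

Conditions (N2) and (S3) say that the influential pairs do not share observations. For product kernels, Lemma 1(a) supplies both.

### 2.3 The Null Distribution

For $r<r_2$, define $\gamma\in(0,2)$, $b_n$, and $s_n$ by
$$I(\gamma)=2r,\qquad NP(K>b_n)=1,\qquad s_n=b_n/N.$$
Thus $\gamma>1$ exactly when $r>r_1$. For $r>r_2$, put $\gamma=2$ and $s_n=\sigma_n$. In both cases, using Lemma A.1 of the Appendix for the first,
$$s_n=n^{2/\gamma-2}\|K_1\|_\gamma^d\,e^{o(d)}=e^{d\varphi(\gamma)+o(d)},\qquad \varphi(t)=\frac{2r+\Lambda(t)}t-2r.\tag{1}$$
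Since $\varphi'(t)=\{I(t)-2r\}/t^2$, the unique minimizer of $\varphi$ on $(0,2]$ is $\gamma$. Also $\varphi(1)=0$ and $\varphi(2)=r_*-r$. Consequently $s_n\to0$ if $r\ne r_1$, and $s_n/\sigma_n\to0$ if $r<r_2$, both exponentially fast.

Write $\bar K=N^{-1}\sum_{i<j}K(X_i,X_j)$ and $\bar\kappa=n^{-1}\sum_iK(X_i,G)$, so that
$$U_n=\bar K-2\bar\kappa+1.\tag{2}$$

*Proposition 1.* Let $F$ be fixed or local, with $F=G$ allowed. In each statement $c$ is a positive constant, equal to 1 when $F$ is local. Under $F$:

(a) If $r>r_1$ and $r\ne r_2$, then $T_F[K]/(Ns_n)\Rightarrow c^{1/\gamma}S_\gamma$.

(b) If $r<r_1$, then $\bar K/s_n\Rightarrow c^{1/\gamma}S_\gamma$.

(c) If $r>r_0$, then $\bar\kappa-K(F,G)\to0$ in probability.

(d) If $r<r_0$, there are $t\in(0,1)$ and $a_n\to0$, not depending on $F$, such that $\bar\kappa/a_n\Rightarrow c^{1/t}S_t$ and $\bar K/a_n\to0$ in probability.

*Proof.* Given in the Appendix. □

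*Theorem 1.* Under the null hypothesis:

(a) If $r>r_2$, then $U_n/\sigma_n\Rightarrow N(0,1)$.

(b) If $r_1<r<r_2$, then $U_n/s_n\Rightarrow S_\gamma$ with $1<\gamma<2$, and $U_n/\sigma_n\to0$ in probability.

(c) If $r_0<r<r_1$, then $U_n\to-1$ in probability. For a balanced kernel, $r_0=0$ and $(U_n+1)/s_n\Rightarrow S_\gamma$ with $\gamma<1$.

(d) If $r<r_0$, then $U_n\to1$ in probability.

*Proof.* Take $F=G$ in Proposition 1 and use (1) and (2). □

By Lemma 1(d), the sample size chosen by the NCI always falls in case (b).

## 3. THE TRUE POWER FUNCTION

### 3.1 A Corrected Noncentrality Index

Let $q_\gamma(u)$ be the $u$-quantile of $S_\gamma$.

*Theorem 2.* Let $r>r_1$ and $r\ne r_2$. For local alternatives with $\mathbb D/s_n\to\delta<\infty$, the power of the calibrated test tends to
$$\Pr\{S_\gamma+\delta>q_\gamma(1-\alpha)\}.$$
For fixed or local alternatives with $\mathbb D/s_n\to\infty$, it tends to one.

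*Proof.* Recentering at $F$ gives
$$U_n=\frac{T_F[K]}N+\mathbb D+R_n,\qquad R_n=\frac2n\sum_i\{K(X_i,F-G)-K(F,F-G)\}.\tag{3}$$
Let $A$ be the nonnegative definite operator defined by the first $m$ factors of $K$. Then
$$K(x,F-G)=A(f-1)(x_1,\dots,x_m)\prod_{j>m}\kappa_1(x_j),\qquad\|A(f-1)\|_2^2\le\|A\|_{\rm op}\mathbb D.$$
The inequality of von Bahr and Esseen (1965) states that $E|\sum\zeta_i|^p\le2\sum E|\zeta_i|^p$ for independent centered variables and $1\le p\le2$. Since $F\le CG$, it gives
$$(E_F|R_n|^\gamma)^{2/\gamma}\le C\,\mathbb D\,n^{2/\gamma-2}\|\kappa_1\|_\gamma^{2d}.\tag{4}$$
By (1) and Lemma 1(b), the right side is $o(\mathbb Ds_n)$. Thus $R_n=o_P(\mathbb D+s_n)$. Proposition 1(a) gives the limit of the first term in (3). It also shows that the critical value divided by $s_n$ tends to $q_\gamma(1-\alpha)$. □

Asymptotically, the true midpower manifold is therefore
$$\mathbb D/s_n=q_\gamma(1-\alpha)-q_\gamma(1/2).$$
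By (1), the corrected index $\mathbb D/s_n$ equals, up to a factor $e^{o(d)}$,
$$\max_{1\le t\le2}\ \frac{n^{2-2/t}\,\mathbb D}{\|K\|_t}.$$
The NCI corresponds to $t=2$. It is correct for $r>r_2$ and exponentially too small for $r_1<r<r_2$.

### 3.2 The Entropy Threshold

*Theorem 3.* Let $F$ be a fixed alternative with $\mathbb D>0$, and put $\mu=K(F,G)$. The power of the calibrated test behaves as follows.

(a) If $r>r_1$, it tends to one.

(b) If $r<r_1$ and the kernel is balanced, it tends to a limit in $(0,1)$.

(c) If $r_0<r<r_1$, it tends to one when $\mu<1$ and to zero when $\mu>1$.

(d) If $r<r_0$, it tends to a limit in $(0,1)$.

*Proof.* (a) For $r\ne r_2$, use Theorem 2 and $s_n\to0$. For $r=r_2$, we have $\omega/N\to0$. Then (3), Lemma 1(b), and (4) with $\gamma=2$ show that $U_n\to\mathbb D$ under $F$ and $U_n\to0$ under $G$.

(b) Here $U_n+1=\bar K$. By Proposition 1(b), the limit is $\Pr\{c^{1/\gamma}S_\gamma>q_\gamma(1-\alpha)\}$.

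(c) By (2) and Proposition 1(b,c), $U_n\to1-2\mu$ under $F$, while the critical value tends to $-1$.

(d) By (2) and Proposition 1(d), $(1-U_n)/(2a_n)\Rightarrow c^{1/t}S_t$. The limit is $\Pr\{c^{1/t}S_t<q_t(\alpha)\}$. □

The test thus becomes omnibus when the number of pairs passes $\mathbb B_1^d$, where
$$\mathbb B_1=\exp(EK_1\log K_1).$$
We call $\mathbb B_1$ the *entropy binning index*, since for a chi-squared kernel with equiprobable cells it equals the number of cells per coordinate.

In case (c), an unbalanced kernel acts as a one-sided test based on the linear statistic $\bar\kappa$. Every unbalanced kernel has alternatives with $\mu>1$, and these satisfy $\mathbb D\ge(\mu-1)^2>0$ by the Cauchy–Schwarz inequality. Within our class of alternatives, balance is exactly what removes this range of zero power.

*Remark 1.* Since $E_F|U_n|\le C$ and $\sigma_n\to\infty$ for $r<r_*$, the test with normal critical value $z_\alpha\sigma_n$ has power tending to zero there. Throughout $r_1<r<r_*$, changing only the critical value moves the limiting power from zero to one.

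## 4. TESTING FOR NORMALITY: THE TWO KERNELS COMPARED

### 4.1 A Square Root Law

*Example 1, continued.* For the Pearson-normal kernel, Gaussian integration gives
$$\Lambda(t)=-\tfrac12(t-1)\log(1-\rho^2)-\tfrac12\log\{1-(t-1)^2\rho^2\},\qquad -h^2<t<2+h^2.\tag{5}$$
Under $Q_t$, the variables $(X+Y)/\sqrt2$ and $(X-Y)/\sqrt2$ are independent centered normals with variances
$$\frac{1+\rho}{1-(t-1)\rho}\qquad\text{and}\qquad\frac{1-\rho}{1+(t-1)\rho}.\tag{6}$$

*Corollary 1.* For the Pearson-normal kernel,
$$r_1=-\tfrac14\log(1-\rho^2),\qquad r_*=2r_1,\qquad r_2=\frac{\rho^2}{1-\rho^2}>4r_1.$$

*Proof.* Evaluate (5) and its derivative at $t=1$ and $t=2$. □

In terms of $\omega=(1-\rho^2)^{-d}$, and to exponential order, power arrives at $n=\omega^{1/4}$. The NCI predicts $\omega^{1/2}$, and null normality requires more than $\omega$.

*Remark 2.* Theorem 2 of LMR states that the third null moment of this statistic is infinite. By (5), that statement needs the restriction $h\le1$. Stable limits do not require missing moments: they occur for every $h$, and also for the normal kernel, which is bounded.

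### 4.2 The Normal Kernel

For the normal kernel, $\Lambda(t)=\frac t2\log(1+2/h^2)-\frac12\log(1+2t/h^2)$. With $\psi(v)=(v-1-\log v)/2$, we obtain
$$r_0=\psi\Big(\frac{h^2+1}{h^2+2}\Big),\qquad r_1=\frac12\psi\Big(\frac{h^2}{h^2+2}\Big),\qquad r_2=\frac12\psi\Big(\frac{h^2}{h^2+4}\Big).$$
The limiting binning index of LMR is $\mathbb B=(1+4/h^2)^{1/2}$ for this kernel and $\mathbb B=1+2/h^2$ for the Pearson-normal kernel.

Table 1. Sample size exponents at $\mathbb B=3$

| Kernel | $r_0$ | $r_1$ (omnibus power) | $r_*$ (NCI) | $r_2$ (normality) |
|---|---|---|---|---|
| Normal | 0.055 | 0.202 | 0.255 | 0.327 |
| Pearson-normal | 0 | 0.072 | 0.144 | 0.333 |

The ordering of $r_1$ in Table 1 holds at every common index $\mathbb B=e^u>1$. Indeed, $4r_1$ equals $u-\tanh u+\log\cosh u$ for the normal kernel, and the smaller value $2\log\cosh(u/2)$ for the Pearson-normal kernel.

Before it becomes omnibus, the normal kernel test depends sharply on the alternative. Let one coordinate be distributed as $aZ_0+\sqrt{1-a^2}\,Z$, where $Z_0$ is a standardized two-point variable and $Z$ is an independent standard normal. With $z=a^2/(2+h^2-a^2)$,
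$$\mu=\sqrt{1+z}\;Ee^{-zZ_0^2/2}=1+\tfrac18(EZ_0^4-3)z^2+O(z^3).$$
The symmetric mixtures of LMR have $\mu=\sqrt{1+z}\,e^{-z/2}<1$, so they are detected throughout $r_0<r<r_1$. Mixtures with weights 0.9 and 0.1 have $EZ_0^4=73/9$. For small fixed $a$, the power against them tends to zero over that same range.

## 5. THE PEARSON-NORMAL KERNEL WITH VARYING BANDWIDTH

### 5.1 An Exact Criterion for Normality

*Theorem 4.* Let $n\to\infty$, and let $d$ and $h$ vary in any way such that $\omega=(1-\rho^2)^{-d}\to\infty$. With independent chi-squared variables, put
$$v_n=\Pr\Big(\frac{\chi_d^2}{h^2}-\frac{\tilde\chi_d^2}{h^2+2}\le2\log n\Big).$$
Under the null, $U_n/\sigma_n\Rightarrow N(0,v)$ along any subsequence on which $v_n\to v$. In particular, $U_n/\sigma_n\Rightarrow N(0,1)$ if and only if $v_n\to1$.

*Proof.* We apply Lemma 2. A symmetric Markov kernel has operator norm 1, which gives (N1) and $\sigma_n^2\sim\omega/N$.

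By (6), under $Q$ we can write $(X+Y)/\sqrt2=\mathbb B^{1/2}Z$ and $(X-Y)/\sqrt2=\mathbb B^{-1/2}\tilde Z$, with independent standard normal vectors $Z,\tilde Z$. Then
$$\log L=\frac{|Z|^2}{h^2}-\frac{|\tilde Z|^2}{h^2+2},$$
so $Q(L\le n^2)=v_n$. The distribution functions of $(\chi_d^2-d)/\sqrt d$, $d\ge1$, are uniformly equicontinuous, and $d/h^4\ge\log\omega\to\infty$. Conditioning on $\tilde Z$ therefore gives (N3).

The marginal of $Q$ is centered normal with variance $w=(\mathbb B+\mathbb B^{-1})/2$ in each coordinate. Substitution gives
$$\log\frac L{\ell(X)^2}=d\log w+\tfrac12\sqrt{1-w^{-2}}\,(|Z|^2-|\tilde Z|^2)-(1-w^{-1})Z^T\tilde Z.$$
This has mean $d\log w\ge\log\omega$ and variance $2d(1-w^{-1})\le2d\log w$. Chebyshev's inequality gives (N2). □

The normal critical value thus has limiting size $1-\Phi(z_\alpha/\sqrt v)$, read as zero when $v=0$. For fixed $d$ and $h\to0$, it is valid exactly when $h^2\log n\to\infty$. Every bandwidth that decreases like a power of $n$ fails this condition.

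At $d=8$ and $n=200$, the formula gives $v_n\approx1.00$, $0.89$, and $0.45$ for $\mathbb B=2$, $3$, and $5$. This is consistent with the breakdown at small bandwidths that LMR observed.

### 5.2 Polynomial Sample Sizes

The gap between true and surrogate power does not require exponentially large samples.

*Theorem 5.* Let $d\to\infty$, $d/h^4\sim\lambda\log d$, and $n=d^{\nu+o(1)}$, with $\lambda/4<\nu<\lambda$. Define $s_n$ by $NP(K>Ns_n)=1$. Under the null, $U_n/s_n\Rightarrow S_\gamma$ with $\gamma=2\sqrt{\nu/\lambda}$.

Let $F$ be a fixed alternative whose moments first differ from those of $G$ at order $j$. The power of the calibrated test tends to one if $\nu>(\sqrt\lambda+\sqrt j)^2/4$, and to $\alpha$ if $\nu<(\sqrt\lambda+\sqrt j)^2/4$.

*Proof.* Given in the Appendix. □

The NCI puts the transition at $\nu=(\lambda+j)/2$. For $\lambda>j$, it therefore overstates the exponent by $(\sqrt\lambda-\sqrt j)^2/4$.

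## 6. CONCLUDING DISCUSSION

When $r<r_2$, the null variance comes from pairs that a sample almost never contains. An index based on that variance then understates what a calibrated test can do. The entropy binning index gives the correct threshold, and it requires only a calculation in one coordinate.

We have treated the unbiased statistic, simple null hypotheses, and alternatives in a fixed number of coordinates. The power at $r=r_0$ and $r=r_1$ remains open, as does the case $\mu=1$ in Theorem 3(c) for unbalanced kernels. Our results describe a test at a given bandwidth and do not assert that this bandwidth is the best choice.

## APPENDIX: PROOFS

We repeatedly use
$$E_F|T_F[H]|\le4NE_F|H|,\qquad E_FT_F[H]^2\le NE_FH^2.\tag{A.1}$$

### A.1 Proof of Lemma 2

Let $\varepsilon\to0$ slowly enough that (N3) still holds. Define
$$A_1=\{\max(L,\ell(x)^2,\ell(y)^2)\le\varepsilon n^2\},\qquad A_3=\{L>n^2/\varepsilon\},$$
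and let $A_2$ contain the remaining pairs. By (N2), (N3), and symmetry, $Q(A_2)\to0$. Put $H_k=\sqrt{L/N}\,1_{A_k}$. By (A.1),
$$E_FT_F[H_2]^2\le CQ(A_2)\to0,\qquad E_F|T_F[H_3]|\le C\sqrt\varepsilon\to0.$$

Let $H$ be the $F$-centered version of $H_1$. Since $0\le H_1\le K/\sqrt{N\omega}$ and $F\le CG$, condition (N1) shows that $H_1$, and hence $H$, has operator norm $o(1/n)$ on $L^2(F)$. Therefore
$$NE_FH^2=E_F[L;A_1]+o(1)\to v.$$
This completes the proof if $v=0$.

For $v>0$, write $H_{ij}=H(X_i,X_j)$. By de Jong (1987, Proposition 3.2), the degenerate sum $\sum_{i<j}H_{ij}$ tends to $N(0,v)$ provided that
$$n^2E_FH_{12}^4,\qquad n^3E_FH_{12}^2H_{13}^2,\qquad n^4E_FH_{12}H_{23}H_{34}H_{41}$$
all tend to zero. The first is $O(\varepsilon)$ because $H^2\le C\varepsilon$. The second is $O(\sqrt\varepsilon)$ because
$$\sup_x\int H(x,y)^2dF(y)\le16\sup_x\int H_1(x,y)^2dF(y)\le C\sqrt\varepsilon/n.$$
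The third is at most $n^4\|H\|_{\rm op}^2E_FH^2=o(1)$. □

### A.2 Proof of Lemma 3

Fix $\varepsilon\in(0,1)$ and put $\pi(x)=nP_F\{K(x,Y)>\varepsilon b\}$. Markov's inequality and (S3) give
$$nE_F\pi(X)^p\to0.\tag{A.2}$$
Let $\eta_{ij}$ indicate that $K(X_i,X_j)>\varepsilon b$ and $\pi(X_i),\pi(X_j)\le1$. The expected number of exceedances lost through the last restriction is at most $nE_F[\pi;\pi>1]\to0$.

We use the process form of the Chen–Stein bound (Arratia, Goldstein, and Gordon 1989, Theorem 2). If each indicator is independent of the family outside its neighborhood, the total variation distance to independent Poisson variables with the same means is at most $C(B_1+B_2)$. Here $B_1$ sums the products of the means of neighbors, and $B_2$ sums the product moments of distinct neighbors.

Take pairs that share an index as neighbors. By (S1) and (A.2),
$$B_1=O(1/n),\qquad B_2\le Cn^3E_F\eta_{12}\eta_{13}\le CnE_F[\pi^2;\pi\le1]\to0.$$
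The same bounds hold if each $\eta_{ij}$ is split according to finitely many intervals for $K/b$. By (S2), the points $K(X_i,X_j)/b$ above $\varepsilon$ converge to a Poisson process with tail mean $cx^{-\gamma}$.

If $\gamma<1$, the points below $\varepsilon$ have expected sum at most $C\int_0^\varepsilon x^{-\gamma_n}dx$. Let $n\to\infty$ and then $\varepsilon\to0$.

If $\gamma>1$, split $K/b$ at $\varepsilon$ and $1/\varepsilon$. By (A.1) and (S1), the lower part contributes $O(\varepsilon^{2-\gamma_n})$ in mean square, and the upper part contributes $O(\varepsilon^{\gamma_n-1})$ in absolute mean. For the middle part $H$,
$$T_F[H]=\Big\{\sum_{i<j}H_{ij}-NH(F,F)\Big\}-(n-1)\sum_i\{H(X_i,F)-H(F,F)\}.$$
The first term tends to the centered Poisson sum over $(\varepsilon,1/\varepsilon]$. Since $0\le nH(x,F)\le\pi(x)/\varepsilon$, the second tends to zero by (A.2) and the von Bahr–Esseen inequality. Now let $\varepsilon\to0$. □

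### A.3 Tails of Products

The following estimate is standard for independent products. We include the form we need.

*Lemma A.1.* Let $V=V_1\cdots V_d$ have independent, identically and continuously distributed positive factors. Suppose $\Lambda(t)=\log EV_1^t$ is finite near $[0,2]$, and define $I$ as before. Let $d^{-1}\log M\to I(\gamma)$ with $0<\gamma<2$, and let $MP(V>b)=1$. Then, for some $\gamma_d\to\gamma$,
$$b=M^{1/\gamma}\|V_1\|_\gamma^de^{o(d)},\qquad MP(V>xb)\le Cx^{-\gamma_d}\quad(x>0).$$
Let $P'$ reweight the first $m$ factors by a density bounded by $C$, and put $V'=V_1\cdots V_m$. If $E'(V')^\gamma/E(V')^\gamma\to c$, then $MP'(V>xb)\to cx^{-\gamma}$.

*Proof.* The theorem of Petrov (1965) for nonlattice summands gives, uniformly for $t$ in compact subsets of $(0,2)$,
$$P\{V>e^{d\Lambda'(t)}\}\sim\frac{e^{-dI(t)}}{t\sqrt{2\pi d\Lambda''(t)}}.\tag{A.3}$$
Hence $b=e^{d\Lambda'(\gamma_d)}$ for some $\gamma_d\to\gamma$, and $Me^{-dI(\gamma_d)}\le C\sqrt d$. This gives the formula for $b$. Since $I'(t)=t\Lambda''(t)$, (A.3) also gives $MP(V>xb)\to x^{-\gamma}$.

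Under the law tilted by $V^{\gamma_d}$, the Berry–Esseen theorem bounds the probability that $\log V$ lies in any unit interval by $C/\sqrt d$. Undoing the tilt and summing over unit intervals yields
$$P(V>xb)\le Cd^{-1/2}e^{-dI(\gamma_d)}x^{-\gamma_d},$$
which is the uniform bound.

Apply these results to $V''=V/V'$, with its own threshold $b''$. Dominated convergence shows that $MP(V>xb''\mid V_1,\dots,V_m)\to x^{-\gamma}(V')^\gamma$ in $L^1(P)$. Integrating under $P$ gives $(b/b'')^\gamma\to E(V')^\gamma$. Integrating under $P'$ then gives the last claim, since monotonicity makes the convergence locally uniform in $x$. □

### A.4 Proof of Proposition 1

Suppose first that $r<r_2$. Lemma A.1 with $V=K$ and $M=N$ gives (S1) and (S2), and $c=1$ for local alternatives by dominated convergence. It also gives
$$b_n^{-\gamma}\int K(x,y)^\gamma dG(y)=n^{-2}e^{o(d)}\prod_j\ell_\gamma(x_j).$$
The expression in (S3) is therefore $n^{1-p}(E\ell_\gamma^p)^de^{o(d)}$. As $p\downarrow1$, Lemma 1(a) gives
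$$\frac{\log E\ell_\gamma^p}{p-1}\to E\ell_\gamma\log\ell_\gamma<r.$$
Thus (S3) holds for some $p>1$. Lemma 3 proves (b), and proves (a) for $r<r_2$.

For $r>r_2$, use Lemma 2. Condition (N1) follows from $\|K_1\|_{\rm op}<\|K_1\|_2$. Under $Q=Q_2^d$, the law of large numbers gives
$$d^{-1}\log L\to I(2)<2r,\qquad d^{-1}\log\ell(X)^2\to2E\ell_2\log\ell_2<I(2).$$
These imply (N2), (N3), and $E_F[L;L>n^2]\to0$. Hence (a) holds with $c=\lim E_FL$.

For (c), the von Bahr–Esseen inequality gives
$$E_F|\bar\kappa-K(F,G)|^p\le Cn^{1-p}(E\kappa_1^p)^d.$$
This tends to zero for $p$ close to 1 because $r>r_0$.

For (d), apply Lemma A.1 to $V=K(X,G)$ with $M=n$. The function $I$ for this product equals $r_0$ at 1, so the resulting index $t$ is below 1. The summands are independent, so their exceedances converge to a Poisson process. The small summands are bounded as in Section A.2. Thus $\bar\kappa/a_n\Rightarrow c^{1/t}S_t$, where
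$$a_n=n^{1/t-1}\|\kappa_1\|_t^de^{o(d)},$$
and $a_n\to0$ by the argument following (1). With $u=2t/(1+t)<1$, subadditivity of $x^u$ gives
$$(E_F\bar K^u)^{1/u}\le CN^{1/u-1}\|K_1\|_u^d\le Cn^{1/t-1}\|K_1\|_u^d.$$
This is $o(a_n)$ by Lemma 1(c). □

### A.5 Proof of Theorem 5

Put $\tau=d\rho^2\sim\lambda\log d$. By (5), $d\Lambda(t)/\tau\to t(t-1)/2$ locally uniformly, together with its first two derivatives. Thus $dI(t)/\tau\to t^2/2$, while $\log N\sim\gamma^2\tau/2$.

By (6), under $Q_t^d$ the variable $\log K$ is a constant plus a difference of two independent scaled $\chi_d^2$ variables. The ratio of the scales tends to one, and the variance is $d\Lambda''(t)\sim\tau$. By the local limit theorem for chi-squared densities, the standardized density of $\log K$ converges uniformly to the normal density. This gives (A.3) and the unit-interval bound $C/\sqrt\tau$.

The proof of Lemma A.1 now applies with $\tau$ in place of $d$ in the error terms. The product of the first $m$ factors tends to 1 in probability and has bounded third moment. We obtain (S1), (S2) with $c=1$, and $\log b\sim(\gamma-\frac12)\tau$.

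By (6), the marginal variance of $Q_\gamma$ is $w=1+O(\rho^2)$, so
$$(E\ell_\gamma^2)^d=\{1-(w-1)^2\}^{-d/2}=e^{o(\tau)}.$$
With $p=2$, the expression in (S3) is $n^{-1}e^{o(\tau)}\to0$. Lemma 3 gives $T_F[K]/(Ns_n)\Rightarrow S_\gamma$ under $F$, including the case $F=G$, where
$$s_n=d^{-(\gamma-1)^2\lambda/2+o(1)}.$$

Since the kernel is balanced, the remainder in (3) satisfies $E_FR_n^2\le C\mathbb D/n$. This is $o(\mathbb Ds_n)$ because $\gamma^2/4>(\gamma-1)^2/2$ for $1<\gamma<2$.

Finally, the Hermite polynomials of total degree $k$ are eigenfunctions of the kernel with eigenvalue $\rho^k$ (LMR, Theorem 1). Hence $\mathbb D\asymp\rho^j=d^{-j/2+o(1)}$. The ratio $\mathbb D/s_n$ therefore tends to infinity or to zero according as $2\sqrt\nu-\sqrt\lambda$ is greater or less than $\sqrt j$. The result follows from (3). □
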